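# A short proof of consistency for localized PCA with observable and latent factors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the consistency theorems of Fermanian and Thelot for panel models whose loadings are unknown individual functions of time-varying covariates. Their rate for the latent factors, pointwise and on average, follows from a mean-square bound on a single entry of the localized covariance matrix. The argument needs no date-dependent rotation, no Bernstein inequality and no eigenvector perturbation theory. The only probabilistic result we import, beyond elementary inequalities, is Davydov's covariance bound. We use a subset of the original assumptions, remove three side conditions from the theorem on loadings, and sharpen the rate for the factors.

*Keywords:* latent factors; functional loadings; principal components; kernel smoothing; strong mixing

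*JEL classification:* C14, C33, C38

## 1. Introduction

Principal Component Analysis (PCA) is the standard way to recover a few latent factors from a large panel. With constant loadings, its consistency was established by Stock and Watson (2002), Bai and Ng (2002) and Bai (2003), who expand the eigenvector equation and study the resulting terms one at a time. Bai and Ng (2020, 2023) later shortened this theory by working directly with matrix norms.

A second line of work lets the loadings vary. They depend on fixed characteristics in Connor et al. (2012) and Fan et al. (2016), on time in Su and Wang (2017), and on a common state in Pelger and Xiong (2022). Beney and Filipović (2026) learn loading maps shared by all assets through a penalized convex program. Fermanian and Thelot (n.d.), hereafter FT, give each unit its own loading maps and its own covariate process, and allow observable factors too. They apply PCA to a kernel version of the pairwise covariance matrix that Xiong and Pelger (2023) use for missing data. Their main result, Theorem 1, is a convergence rate for the estimated factors. Their Theorem 2 transfers it to the loadings.

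The earlier proofs do not cover this estimator. Each entry of FT's matrix has its own random denominator, so it is not a Gram matrix as in Bai and Ng (2020, 2023). Its weights may depend on the factors and select a vanishing fraction of the sample, unlike those in the baseline setting of Xiong and Pelger (2023). The only proof we know is that of FT. It first compares the estimated factors with a rotation of the true ones that changes with the date. It then removes this dependence by a uniform analysis of $T^2$ ratios.

In this paper, we avoid both stages. Each entry of the matrix is an average whose weights sum to one, so its target can be subtracted inside the average, as is customary in kernel regression. After this centering, the denominator only has to be known within a factor of two, and the numerator only in mean square. The passage from entries to eigenvectors is the matrix-norm argument of Bai and Ng (2020, 2023). Two devices are kept from FT: conditional orthogonality for the terms linear in the errors, and Davydov's inequality for the term quadratic in the errors. No lemma of FT is used.

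Section 2 recalls the model and Section 3 the estimators. Section 4 states the assumptions and results and compares the two approaches. Section 5 concludes. The complete proofs are in Appendix A.

## 2. Model specification

For units $i\leqslant N$ and dates $t\leqslant T$, FT's model is

$$X_{it}=B_i(Z_{it})^\top F_t+C_i(Z_{it})^\top G_t+\varepsilon_{it},\qquad \mathbb E[\varepsilon_{it}\mid F_t,G_t,Z_{it}]=0. \tag{2.1}$$

One observes $X_{it}\in\mathbb R$, the covariates $Z_{it}\in\mathbb R^q$ and the factors $G_t\in\mathbb R^p$. The factors $F_t\in\mathbb R^r$ are latent, with $r$ known. The maps $B_i$ and $C_i$ are deterministic and unknown. Fix $z\in\mathbb R^q$ and write

$$u_{it}:=B_i(Z_{it})^\top F_t+\varepsilon_{it},\qquad \boldsymbol F:=[F_1,\dots,F_T]^\top,\qquad M:=\frac1N\sum_{i=1}^N B_i(z)B_i(z)^\top .$$

We use $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_\mu$ for the $L^\mu$ norm of a random element.

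## 3. Estimation strategy

### 3.1. First stage

Let $\widehat C_i$ be any estimators of the maps $C_i$ that satisfy Assumption 1 below. They provide the proxies $\widehat u_{it}:=X_{it}-\widehat C_i(Z_{it})^\top G_t$ for $u_{it}$.

### 3.2. Second stage

Given a kernel $K$ and a bandwidth $h$, set $w_{it}:=h^{-q}K((Z_{it}-z)/h)$ and

$$\tilde\Sigma_{ts}:=\frac{\sum_{i}w_{it}w_{is}\widehat u_{it}\widehat u_{is}}{\sum_{i}w_{it}w_{is}},\qquad 1\leqslant t,s\leqslant T.$$

Let $V$ be the diagonal matrix of the $r$ largest eigenvalues of $T^{-1}\tilde\Sigma$. The estimated factors $\widehat{\boldsymbol F}=[\widehat F_1,\dots,\widehat F_T]^\top$ solve

$$T^{-1}\tilde\Sigma\widehat{\boldsymbol F}=\widehat{\boldsymbol F}V,\qquad T^{-1}\widehat{\boldsymbol F}^\top\widehat{\boldsymbol F}=I_r. \tag{3.1}$$

The estimated loadings and FT's rotation matrix are

$$\widehat B_i(z):=\Big(\sum_t w_{it}\widehat F_t\widehat F_t^\top\Big)^{-1}\sum_t w_{it}\widehat F_t\widehat u_{it},\qquad \widehat\pi:=M\,\frac{\boldsymbol F^\top\widehat{\boldsymbol F}}{T}\,V^{-1}.$$

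The proofs show that these ratios and inverses exist with probability tending to one. They may be defined arbitrarily otherwise.

## 4. Asymptotic results

As in FT, $N,T\to\infty$ with $T\leqslant N^{\kappa}$ and $h\leqslant N^{-\kappa'}$ for some $\kappa,\kappa'>0$. The positive constants $c$ and $C$ may change from line to line, but do not depend on $N$, $T$, $h$, the units or the dates. Unless stated otherwise, inequalities are meant for $N$ and $T$ large. Put $U_\epsilon:=z+(-\epsilon,\epsilon)^q$, so that $U_h$ is the kernel window.

### 4.1. Technical assumptions

For $k\leqslant 9$, Assumption $k$ below is the part of FT's Assumption $k$ that we need.

**Assumption 1.** *For a deterministic sequence $\theta_{N,T}\to0$,*
$$\Theta:=\max_{i\leqslant N}\sup_{x\in U_h}\|\widehat C_i(x)-C_i(x)\|=O_P(\theta_{N,T}).$$

**Assumption 2.** *$K$ is a bounded, even probability density that vanishes outside $(-1,1)^q$.*

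**Assumption 3.** *On a fixed neighborhood of $z$, the maps $B_i$ are of class $C^2$, and they and their first two derivatives are bounded uniformly in $i$. The matrix $M$ has a positive definite limit.*

**Assumption 4.** *$\boldsymbol F^\top\boldsymbol F/T$ has a positive definite limit in probability.*

**Assumption 5.** *The process $\big((\varepsilon_{it},Z_{it})_{i\geqslant1},F_t\big)_{t\geqslant 1}$ is strictly stationary, with strong mixing coefficients $\alpha_\ell\leqslant e^{-C_\alpha\ell}$, $C_\alpha>0$. For $i\neq j$ and all $t,s$,*
$$\mathbb E[\varepsilon_{it}\varepsilon_{jt}\mid Z_{it},Z_{jt},Z_{is},Z_{js},F_s]=0. \tag{4.1}$$

**Assumption 6.** *For all $t,s$, the pairs $(Z_{it},Z_{is})$, $i\geqslant1$, are independent. The densities $f_i$ of $Z_{it}$ satisfy $c\leqslant N^{-1}\sum_i f_i\leqslant C$ on $U_h$. For $s\neq t$, the densities $f_{i,ts}$ of $(Z_{it},Z_{is})$ are of class $C^2$ on $U_h^2$, where*
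$$\frac1N\sum_i f_{i,ts}\geqslant c,\qquad \frac1N\sum_i\|\nabla^k f_{i,ts}\|\leqslant C,\quad k\in\{0,1,2\}.$$

**Assumption 7.** *$\mathbb E\|F_t\|^6<\infty$, $T^{-1}\sum_t\|G_t\|^2=O_P(1)$, and $N^{-1}\sum_i\mathbb E\varepsilon_{it}^4\leqslant C$ for every $N\geqslant 1$.*

**Assumption 8.** *There is $\epsilon>0$ such that, for every $N\geqslant1$, $s\ne t$ and $x,y\in U_\epsilon$,*
$$\frac1N\sum_{i=1}^N f_{i,ts}(x,y)\,\mathbb E\big[\varepsilon_{it}^2(\|F_s\|^2+\|G_s\|^2+\varepsilon_{is}^2)\mid Z_{it}=x,Z_{is}=y\big]\leqslant C, \tag{4.2}$$
$$\frac1N\sum_{i=1}^N f_i(x)\,\mathbb E\big[\varepsilon_{it}^2(\|F_t\|^2+\|G_t\|^2)\mid Z_{it}=x\big]\leqslant C. \tag{4.3}$$
*There is $\nu>2$ such that, for $i\neq j$ and $x,y\in U_h$,*
$$\mathbb E\big[|\varepsilon_{it}\varepsilon_{jt}|^\nu\mid Z_{it}=x,Z_{jt}=y\big]\leqslant C. \tag{4.4}$$

Conditions (4.2) and (4.3) spell out what we use of FT's "index-regularity of order zero".

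**Assumption 9.**
$$\gamma_{N,T}:=\max_{s\neq t}\Big\|\frac1N\sum_i f_{i,ts}(z,z)\big(B_i(z)B_i(z)^\top-M\big)\Big\|=O\Big(h^2+\frac{\ln N}{\sqrt N\,h^q}\Big).$$

The last condition serves only for the loadings. Let $\Gamma_i(x):=f_i(x)\,\mathbb E[F_tF_t^\top\mid Z_{it}=x]$.

**Assumption 10.** *All moments of $F_t$ are finite, and $\inf_i\lambda_{\min}(\Gamma_i(z))>0$. On a fixed neighborhood of $z$, the maps $\Gamma_i$ are twice differentiable, and $\Gamma_i$ and $\nabla^2\Gamma_i$ are bounded uniformly in $i$.*

Its first sentence follows from FT's Assumption 10 and their condition $\inf_i f_i(z)>0$. Its second sentence is their condition (4.8), taken at any one value of the bandwidth.

### 4.2. Consistency

FT's rate is

$$v_{N,T}:=\frac{\ln^2N}{Nh^{2q}}+\frac1{Th^{4q(1-1/\nu)}}+h^4+\theta_{N,T}^2 .$$

The next three statements contain FT's results with the same numbers.

**Theorem 1 (Factors).** *Suppose that Assumptions 1–9 hold and $v_{N,T}\to0$. Then $\|\widehat F_t-\widehat\pi^\top F_t\|^2=O_P(v_{N,T})$ for each fixed $t$, and*
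$$\frac1T\sum_{t=1}^T\|\widehat F_t-\widehat\pi^\top F_t\|^2=O_P(v_{N,T}).$$

**Theorem 2 (Loadings).** *Suppose that Assumptions 1–10 hold and $v_{N,T}=o(h^q)$. Then $\|\widehat B_i(z)-\widehat\pi^{-1}B_i(z)\|^2=O_P(v_{N,T}/h^q)$ for each fixed $i$, and*
$$\frac1N\sum_{i=1}^N\|\widehat B_i(z)-\widehat\pi^{-1}B_i(z)\|^2=O_P(v_{N,T}).$$

To reach the last rate, FT also require uniformly bounded errors, $T^{-1}\sum_t\|G_t\|^2\|F_t\|^2=O_P(1)$ and $\theta_{N,T}^2=O(h^q)$. We assume none of these. The third is in any case implied by $v_{N,T}=o(h^q)$.

**Corollary 3 (Common components).** *Under the conditions of Theorem 2, the squared error $(\widehat B_i(z)^\top\widehat F_t-B_i(z)^\top F_t)^2$ is $O_P(v_{N,T}/h^q)$ for each fixed $(i,t)$. Its average over all $(i,t)$ is $O_P(v_{N,T})$.*

A few more lines turn the power of $h$ in the second term of $v_{N,T}$ into a logarithm.

**Proposition 4 (A sharper rate).** *Under the conditions of Theorem 1, both of its conclusions hold with $v_{N,T}$ replaced by*
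$$\frac1{Nh^{2q}}+\frac{\ln(1/h)}{T}+h^4+\gamma_{N,T}^2+\theta_{N,T}^2 .$$

### 4.3. Comparison with the original proofs

| Task | FT | Appendix A |
|---|---|---|
| Reach the rotation $\widehat\pi$ | Date-dependent rotations, six remainder terms, then their Corollary 6 | The identity (A.4) |
| Handle the random denominators | Their Lemmas 3 and 4: a four-term split of a ratio and five uses of Bernstein's inequality | Centering in (A.6), the bound (A.2) and one sixth moment |
| Bound $\widehat\pi^{-1}$ | Their Lemma 5: limits of eigenvalues and eigenvectors | One triangle inequality |
| Invert the local design matrices | The inequality of Merlevède et al. (2011) | A moment bound, proved in Lemma 1 |
| Average the product of factor errors and noise | Bounded errors and Hoeffding's inequality | The bound (A.7), already proved for the factors |

Several hypotheses disappear with these steps. We do not use the Lipschitz continuity of $K$, the almost sure lower bound on the sample eigenvalues, or the distinctness of the limiting eigenvalues. Of FT's Assumption 11, only their (4.8) remains.

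## 5. Conclusion

Once each entry of the localized covariance matrix is centered at its low-rank target, the consistency of FT's estimators reduces to moment calculations. This gives their rates under fewer conditions, and a better rate for the factors. We have not revisited their identification result, their extension to cross-sectionally dependent covariates, or their discussion of asymptotic normality. A limit law would require more information on the denominators than the factor of two used here.

## References

Bai, J., 2003. Inferential theory for factor models of large dimensions. Econometrica 71, 135–171.

Bai, J., Ng, S., 2002. Determining the number of factors in approximate factor models. Econometrica 70, 191–221.

Bai, J., Ng, S., 2020. Simpler proofs for approximate factor models of large dimensions. arXiv:2008.00254.

Bai, J., Ng, S., 2023. Approximate factor models with weaker loadings. arXiv:2109.03773.

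Beney, C., Filipović, D., 2026. Kernel conditional factor models. arXiv:2612.39817.

Chernoff, H., 1952. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. Annals of Mathematical Statistics 23, 493–507.

Connor, G., Hagmann, M., Linton, O., 2012. Efficient semiparametric estimation of the Fama–French model and extensions. Econometrica 80, 713–754.

Davydov, Y.A., 1968. Convergence of distributions generated by stationary stochastic processes. Theory of Probability and its Applications 13, 691–696.

Doukhan, P., 1994. Mixing: Properties and Examples. Springer.

Fan, J., Liao, Y., Wang, W., 2016. Projected principal component analysis in factor models. Annals of Statistics 44, 219–254.

Fermanian, J.-D., Thelot, L., n.d. Semiparametric panel data models with observable and latent factors. Manuscript, CREST.

Merlevède, F., Peligrad, M., Rio, E., 2011. A Bernstein type inequality and moderate deviations for weakly dependent sequences. Probability Theory and Related Fields 151, 435–474.

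Pelger, M., Xiong, R., 2022. State-varying factor models of large dimensions. Journal of Business & Economic Statistics 40, 1315–1333.

Rosenthal, H.P., 1970. On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. Israel Journal of Mathematics 8, 273–303.

Stock, J.H., Watson, M.W., 2002. Forecasting using principal components from a large number of predictors. Journal of the American Statistical Association 97, 1167–1179.

Su, L., Wang, X., 2017. On time-varying factor models: estimation and testing. Journal of Econometrics 198, 84–101.

Xiong, R., Pelger, M., 2023. Large dimensional latent factor modeling with missing observations and applications to causal inference. Journal of Econometrics 233, 271–301.

Yokoyama, R., 1980. Moment bounds for stationary mixing sequences. Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete 52, 45–57.

## Appendix A. Proofs

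We drop the subscripts of $v_{N,T}$, $\gamma_{N,T}$ and $\theta_{N,T}$, and set

$$n:=Nh^{2q},\qquad H:=h^{-4q(1-1/\nu)}.$$

Then $v=\ln^2N/n+H/T+h^4+\theta^2$ and $\gamma^2=O(v)$. Since $\nu>2$, we have $H\geqslant h^{-2q}$.

We use two classical bounds. The first is Davydov's inequality (Davydov, 1968; Doukhan, 1994, Section 1.2.2). Let $Y$ be a function of the process of Assumption 5 up to date $t$, and $Y'$ a function of it from date $t+\ell$ on. If $1/\mu+1/\mu'<1$, then

$$|\mathrm{Cov}(Y,Y')|\leqslant C\,e^{-C_\alpha\ell(1-1/\mu-1/\mu')}\,\|Y\|_\mu\|Y'\|_{\mu'}. \tag{A.1}$$

For $\ell=0$, this follows from Hölder's inequality.

The second is the bound of Chernoff (1952). If $A$ is a sum of independent $[0,1]$-valued variables and $m=\mathbb EA$, convexity gives $\mathbb Ee^{\pm A}\leqslant\exp((e^{\pm1}-1)m)$. By Markov's inequality,

$$\mathbb P\big(A\notin[m/2,2m]\big)\leqslant 2e^{-m/8}. \tag{A.2}$$

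### Proof of Theorem 1

Define the matrix $R$ by $R_{ts}:=\tilde\Sigma_{ts}-F_t^\top MF_s$, and let $\rho_t:=T^{-1}\sum_sR_{ts}^2$. It is enough to prove

$$\rho_t=O_P(v)\ \text{ for fixed }t,\qquad \frac1T\sum_t\rho_t=O_P(v). \tag{A.3}$$

Indeed, (A.3) gives $\|R/T\|^2\leqslant T^{-1}\sum_t\rho_t=o_P(1)$. By Weyl's inequality, the $r$-th largest eigenvalue of $T^{-1}\tilde\Sigma$ is at least $\lambda_{\min}(M)\lambda_{\min}(\boldsymbol F^\top\boldsymbol F/T)-\|R/T\|$. Hence $\|V^{-1}\|=O_P(1)$. Substituting $\tilde\Sigma=\boldsymbol FM\boldsymbol F^\top+R$ in (3.1) and using $\|\widehat{\boldsymbol F}\|=\sqrt T$, we get

$$\widehat{\boldsymbol F}-\boldsymbol F\widehat\pi=T^{-1}R\widehat{\boldsymbol F}V^{-1},\qquad\text{so}\qquad\|\widehat F_t-\widehat\pi^\top F_t\|^2\leqslant\|V^{-1}\|^2\rho_t. \tag{A.4}$$

To prove (A.3), fix two dates $t,s$, possibly equal. Leaving them implicit in $a_i$, $A$ and $m$, put

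$$k_{it}:=\frac{K((Z_{it}-z)/h)}{\sup K}\in[0,1],\qquad a_i:=k_{it}k_{is},\qquad A:=\sum_ia_i,\qquad m:=\mathbb EA .$$

By the change of variables $x=z+h\xi$ and Assumption 6, $m\asymp n$ if $s\neq t$, $m\asymp Nh^q$ if $s=t$, and $\sum_i\mathbb Ek_{it}\asymp Nh^q$. In particular, $m\geqslant cn\to\infty$. The same change of variables in (4.2) and (4.3) gives

$$\sum_i\mathbb E\big[a_i\varepsilon_{it}^2\big(\|F_s\|^2+\|G_s\|^2+\varepsilon_{is}^2\mathbf 1_{s\neq t}\big)\big]\leqslant Cm. \tag{A.5}$$

Let $\mathcal E$ be the event that $\Theta\leqslant1$ and that $m/2\leqslant A\leqslant2m$ for all pairs $(t,s)$. By (A.2), $\mathbb P(\mathcal E^c)\leqslant o(1)+2T^2e^{-cn}$. This tends to zero because $n/\ln^2N\to\infty$ and $T\leqslant N^\kappa$.

The weights $a_i/A$ sum to one, so $F_t^\top MF_s$ can be moved inside the average that defines $\tilde\Sigma_{ts}$:

$$R_{ts}=\frac{F_t^\top D_{ts}F_s+L_{ts}+L_{st}+Q_{ts}}{A}+\sum_i\frac{a_i}A\big(\widehat u_{it}\widehat u_{is}-u_{it}u_{is}\big), \tag{A.6}$$

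where

$$D_{ts}:=\sum_ia_i\big(B_i(Z_{it})B_i(Z_{is})^\top-M\big),\quad L_{ts}:=\sum_ia_i\varepsilon_{it}B_i(Z_{is})^\top F_s,\quad Q_{ts}:=\sum_ia_i\varepsilon_{it}\varepsilon_{is}.$$

The loadings in these sums are bounded whenever $a_i>0$.

*Study of $D_{ts}$.* Its summands are independent and of norm at most $Ca_i$. The absolute central moments of orders 2 to 6 of their entries are therefore at most $C\,\mathbb Ea_i$. Expand the sixth power of an entry of $D_{ts}-\mathbb ED_{ts}$. Only terms in which every index is repeated have nonzero mean, and these involve at most three indices. The sixth moment is thus at most $C(m+m^2+m^3)\leqslant Cm^3$, a case of the inequality of Rosenthal (1970).

For the mean, $\|\mathbb ED_{tt}\|\leqslant Cm$. When $s\neq t$,

$$\mathbb ED_{ts}=\frac{n}{(\sup K)^2}\iint K(\xi)K(\xi')\,\phi(z+h\xi,z+h\xi')\,d\xi\,d\xi',$$

with $\phi(x,y):=N^{-1}\sum_if_{i,ts}(x,y)\big(B_i(x)B_i(y)^\top-M\big)$. By definition, $\|\phi(z,z)\|\leqslant\gamma$. The second derivatives of $\phi$ are bounded on $U_h^2$ by Assumptions 3 and 6. As $K$ is even, Taylor's formula gives $\|\mathbb ED_{ts}\|\leqslant Cm(\gamma+h^2)$. Hölder's inequality now yields

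$$\mathbb E(F_t^\top D_{ts}F_s)^2\leqslant\|F_1\|_6^4\,\|D_{ts}\|_6^2\leqslant Cm^2\big(n^{-1}+\gamma^2+h^4+\mathbf 1_{s=t}\big).$$

*Study of $L_{ts}$.* Its summands are orthogonal by (4.1). Since $a_i^2\leqslant a_i$, (A.5) gives $\mathbb EL_{ts}^2\leqslant Cm$. The same holds for $L_{st}$.

*Study of $Q_{ts}$.* Following FT, set $g_{ijt}:=k_{it}k_{jt}\varepsilon_{it}\varepsilon_{jt}$, so that $Q_{ts}^2=\sum_{i,j}g_{ijt}g_{ijs}$. The terms with $i=j$ have total mean at most $Cn$ if $s\neq t$, by (A.5). If $s=t$, their total mean is at most $CN\leqslant Cn^2H$, by Assumption 7.

For $i\neq j$, the variable $g_{ijt}$ is centered by (4.1). By (4.4) and independence, $\mathbb E|g_{ijt}|^\nu\leqslant C\,\mathbb Ek_{it}\,\mathbb Ek_{jt}$. Stationarity, (A.1) and the concavity of $x\mapsto x^{2/\nu}$ give

$$\sum_{i\neq j}\mathbb E[g_{ijt}g_{ijs}]\leqslant Ce^{-c|t-s|}\Big(\sum_i(\mathbb Ek_{it})^{2/\nu}\Big)^2\leqslant Ce^{-c|t-s|}N^2h^{4q/\nu}.$$

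Since $N^2h^{4q/\nu}=n^2H$, we have for all $t,s$

$$\mathbb EQ_{ts}^2\leqslant Cn^2\big(n^{-1}+He^{-c|t-s|}\big). \tag{A.7}$$

*End of the proof.* Let $S_{ts}:=(F_t^\top D_{ts}F_s+L_{ts}+L_{st}+Q_{ts})/m$. The three studies show that

$$\mathbb ES_{ts}^2\leqslant C\big(n^{-1}+\gamma^2+h^4+He^{-c|t-s|}\big). \tag{A.8}$$

Hence $T^{-1}\sum_s\mathbb ES_{ts}^2\leqslant Cv$ for every $t$.

It remains to include the last sum in (A.6). Put $y_t:=\|F_t\|^2+\|G_t\|^2$. When $k_{it}>0$, we have $|\widehat u_{it}-u_{it}|\leqslant\Theta\|G_t\|$ and $|u_{it}|\leqslant C\|F_t\|+|\varepsilon_{it}|$. So, on $\mathcal E$ and when $a_i>0$,

$$(\widehat u_{it}\widehat u_{is}-u_{it}u_{is})^2\leqslant C\Theta^2\big(y_ty_s+\varepsilon_{it}^2\|G_s\|^2+\varepsilon_{is}^2\|G_t\|^2\big).$$

Jensen's inequality for the weights $a_i/A$ then gives, on $\mathcal E$,

$$R_{ts}^2\leqslant 8S_{ts}^2+C\Theta^2(y_ty_s+J_{ts}),\qquad J_{ts}:=\frac1m\sum_ia_i\big(\varepsilon_{it}^2\|G_s\|^2+\varepsilon_{is}^2\|G_t\|^2\big). \tag{A.9}$$

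Here $\mathbb EJ_{ts}\leqslant C$ by (A.5), $T^{-1}\sum_sy_s=O_P(1)$ by Assumption 7, and $\Theta^2=O_P(v)$. Average (A.9) over $s$, or over $(t,s)$, and apply Markov's inequality to the averages of $S_{ts}^2$ and $J_{ts}$. This proves both parts of (A.3). $\square$

### Proof of Theorem 2

For sequences $x=(x_t)$ and $y=(y_t)$ of scalars or column vectors, write

$$[x,y]_i:=\frac1T\sum_tw_{it}x_ty_t^\top,\qquad|x|_i^2:=\frac1T\sum_tw_{it}\|x_t\|^2,\qquad|x|_0^2:=\frac1T\sum_t\|x_t\|^2 .$$

Then $\|[x,y]_i\|\leqslant|x|_i|y|_i$. We have $w_{it}\leqslant Ch^{-q}$. Also, (A.2) applied to the $T$ sums $\sum_ik_{it}$ shows that $\max_tN^{-1}\sum_iw_{it}\leqslant C$ with probability tending to one. On that event, every sequence $x$ satisfies

$$\max_{i\leqslant N}|x|_i^2\leqslant Ch^{-q}|x|_0^2,\qquad\frac1N\sum_i|x|_i^2\leqslant C|x|_0^2. \tag{A.10}$$

Set $\Delta_t:=\widehat F_t-\widehat\pi^\top F_t$. Theorem 1 gives $|\Delta|_0^2=O_P(v)$, so $\max_i|\Delta|_i=o_P(1)$. Set also $\eta_{it}:=(B_i(Z_{it})-B_i(z))^\top F_t$, and note that $|\eta_{it}|\leqslant Ch\|F_t\|$ when $w_{it}>0$.

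*Study of $[F,F]_i$ and $[F,\eta_i]_i$.* Their entries are time averages of functions of $(Z_{it},F_t)$ bounded by $Ch^{-q}\|F_t\|^2$. Apply Lemma 1 below and a union bound over $i$. For any integer $b\geqslant1$, the largest deviation of these entries from their means is $O_P(N^{1/(2b)}h^{-q}T^{-1/2})$. For $b$ large enough, $N^{1/b}\leqslant h^{-2q(1-2/\nu)}=Hh^{2q}$, so this deviation is $O_P(\sqrt v)$.

The two means are

$$\int K(\xi)\Gamma_i(z+h\xi)\,d\xi\qquad\text{and}\qquad\int K(\xi)\Gamma_i(z+h\xi)\big(B_i(z+h\xi)-B_i(z)\big)\,d\xi.$$

By Taylor's formula, the bounds on $\Gamma_i$ and $\nabla^2\Gamma_i$ also bound $\nabla\Gamma_i$ near $z$, uniformly in $i$. As $K$ is even, the means are $\Gamma_i(z)+O(h^2)$ and $O(h^2)$, uniformly in $i$. Therefore

$$\max_i\|[F,F]_i-\Gamma_i(z)\|+\max_i\|[F,\eta_i]_i\|=O_P(\sqrt v). \tag{A.11}$$

*Study of the inverses.* First, $\|\widehat\pi\|\leqslant\|M\|\,|F|_0\,\|V^{-1}\|=O_P(1)$. With (A.11), this shows that $|F|_i$, $|\widehat F|_i$ and $|\eta_i|_i$ are $O_P(1)$ uniformly in $i$. For any unit vector $\xi\in\mathbb R^r$, we have $\xi^\top\widehat F_t=(\widehat\pi\xi)^\top F_t+\xi^\top\Delta_t$. The triangle inequality gives

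$$1=|\xi^\top\widehat F|_0\leqslant\|\widehat\pi\xi\|\,|F|_0+|\Delta|_0,\qquad|\xi^\top\widehat F|_i\geqslant\lambda_{\min}([F,F]_i)^{1/2}\,\|\widehat\pi\xi\|-|\Delta|_i .$$

The first inequality yields $\|\widehat\pi^{-1}\|=O_P(1)$. The second, with (A.11) and Assumption 10, then yields $\max_i\|[\widehat F,\widehat F]_i^{-1}\|=O_P(1)$.

*Study of the regression error.* Let $\beta_i:=\widehat\pi^{-1}B_i(z)$ and $e_{it}:=\widehat u_{it}-u_{it}-\Delta_t^\top\beta_i$. Then $\widehat u_{it}=\widehat F_t^\top\beta_i+e_{it}+\eta_{it}+\varepsilon_{it}$, so

$$[\widehat F,\widehat F]_i\big(\widehat B_i(z)-\beta_i\big)=[\widehat F,e_i]_i+\widehat\pi^\top[F,\eta_i+\varepsilon_i]_i+[\Delta,\eta_i+\varepsilon_i]_i .$$

We have $|e_i|_i\leqslant\Theta|G|_i+\|\beta_i\|\,|\Delta|_i$ and $\max_i\|\beta_i\|=O_P(1)$. The preceding bounds give

$$\|\widehat B_i(z)-\beta_i\|^2\leqslant O_P(1)\Big\{v+|\Delta|_i^2+\Theta^2|G|_i^2+\|[F,\varepsilon_i]_i\|^2+\|[\Delta,\varepsilon_i]_i\|^2\Big\},$$

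where the factor $O_P(1)$ does not depend on $i$. By (A.10), the first three terms are $O_P(v/h^q)$ for each $i$ and $O_P(v)$ on average. Two terms remain.

*Study of $[F,\varepsilon_i]_i$.* The vectors $w_{it}\varepsilon_{it}F_t$ are centered by (2.1). Their $L^{12/5}$ norm is at most $Ch^{-q}\|\varepsilon_{i1}\|_4\|F_1\|_6$. Summing (A.1) over pairs of dates gives

$$\mathbb E\|[F,\varepsilon_i]_i\|^2\leqslant \frac{C\|\varepsilon_{i1}\|_4^2}{Th^{2q}}\leqslant Cv\,\|\varepsilon_{i1}\|_4^2.$$

By Assumption 7, this is $O(v)$ both for fixed $i$ and on average.

*Study of $[\Delta,\varepsilon_i]_i$.* For fixed $i$, apply (4.2) and Assumption 7 with $N=i$. They give $\mathbb E[w_{it}w_{is}\varepsilon_{it}^2\varepsilon_{is}^2]\leqslant Ci$ for $s\ne t$, and $\mathbb E[w_{it}^2\varepsilon_{it}^4]\leqslant Ci\,h^{-2q}$. Thus $\mathbb E|\varepsilon_i|_i^4\leqslant Ci(1+h^{-2q}/T)=O(1)$, and

$$\|[\Delta,\varepsilon_i]_i\|^2\leqslant|\Delta|_i^2\,|\varepsilon_i|_i^2=O_P(v/h^q).$$

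For the average, expand the square and sum over $i$ first. The quantities $Q_{ts}$ reappear:

$$\frac1N\sum_i\|[\Delta,\varepsilon_i]_i\|^2=\frac{(\sup K)^2}{T^2}\sum_{t,s}\Delta_t^\top\Delta_s\frac{Q_{ts}}n\leqslant C|\Delta|_0^2\Big(\frac1{T^2}\sum_{t,s}\frac{Q_{ts}^2}{n^2}\Big)^{1/2}.$$

By (A.7), the right-hand side is $O_P(v^{3/2})$, hence $O_P(v)$. $\square$

### Proof of Corollary 3

We have
$$\widehat B_i(z)^\top\widehat F_t-B_i(z)^\top F_t=(\widehat B_i(z)-\beta_i)^\top\widehat F_t+\beta_i^\top\Delta_t.$$
Moreover, $\max_i\|\beta_i\|=O_P(1)$, $|\widehat F|_0^2=r$, and $\widehat F_t=\widehat\pi^\top F_t+\Delta_t=O_P(1)$ for fixed $t$. Both claims follow from Theorems 1 and 2. $\square$

### Proof of Proposition 4

We first show that $\mathbb E[\mathbf 1_{\mathcal E}Q_{ts}^2]\leqslant Cm^2$. If $s\neq t$, this follows from the Cauchy–Schwarz bound $Q_{ts}^2\leqslant A\sum_ia_i\varepsilon_{it}^2\varepsilon_{is}^2$, from $A\leqslant 2m$ on $\mathcal E$, and from (A.5). If $s=t$, then Assumption 7, (4.4) and independence give

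$$\mathbb EQ_{tt}^2\leqslant CN+C\sum_{i\neq j}\mathbb Ea_i\,\mathbb Ea_j\leqslant Cm^2,$$

because $m^2\geqslant cNn$ in this case. With the studies of $D_{ts}$ and $L_{ts}$, we obtain $\mathbb E[\mathbf 1_{\mathcal E}S_{ts}^2]\leqslant C$. Combining this with (A.8),

$$\mathbb E[\mathbf 1_{\mathcal E}S_{ts}^2]\leqslant C\big(n^{-1}+\gamma^2+h^4+\min\{1,He^{-c|t-s|}\}\big).$$

The sum over $s$ of the minimum is at most $C(1+\ln H)\leqslant C\ln(1/h)$. Conclude from (A.9) and (A.4) as before. $\square$

### A moment bound

The following lemma is used only for Theorem 2. The result and its method are classical; see Yokoyama (1980) and Doukhan (1994, Section 1.4). We include a proof for completeness.

**Lemma 1.** *Under Assumption 5, let $Y_t=\psi(Z_{it},F_t)$ for a real measurable map $\psi$. For every integer $b\geqslant1$,*
$$\Big\|\frac1T\sum_{t=1}^T(Y_t-\mathbb EY_t)\Big\|_{2b}\leqslant C_b\,T^{-1/2}\,\|Y_1\|_{4b},$$
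*where $C_b$ depends only on $b$ and $C_\alpha$.*

*Proof.* We may assume $\mathbb EY_t=0$ and $\|Y_t\|_{4b}\leqslant1$. For a tuple of dates $(t_1,\dots,t_{2b})$, let $d:=\max_j\min_{l\neq j}|t_j-t_l|$.

If $d\geqslant1$, choose $j$ attaining the maximum. Let $P$ and $P'$ be the products of the $Y_{t_l}$ with $t_l<t_j$ and with $t_l>t_j$, respectively. Then

$$\mathbb E\prod_lY_{t_l}=\mathrm{Cov}(P,Y_{t_j}P')+\mathbb E[P]\,\mathrm{Cov}(Y_{t_j},P').$$

By Hölder's inequality, a product of $k\leqslant 2b$ factors has $L^{4b/k}$ norm at most one. So (A.1) gives $|\mathbb E\prod_lY_{t_l}|\leqslant Ce^{-C_\alpha d/2}$. This bound also holds when $d=0$.

To count the tuples with a given $d$, join $j$ and $l$ whenever $|t_j-t_l|\leqslant d$. No index is isolated, so there are at most $b$ connected components. The dates within a component differ by at most $2bd$. There are thus at most $C_bT^b(d+1)^{2b}$ such tuples. Summing over $d\geqslant0$ gives $\mathbb E(\sum_tY_t)^{2b}\leqslant C_bT^b$. $\square$
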